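# Elicitation complexity of convex decision problems with monotone quasi-concave choice functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Preference robust optimization (PRO) turns pairwise comparisons into a decision, but it does not say how many comparisons a good decision requires. We study this question for convex decision problems with bounded rewards over $T$ scenarios and $N$ attributes, where the choice function of the decision maker (DM) is monotone, quasi-concave, and Lipschitz. Our questionnaires are adaptive and randomized, may show hypothetical prospects, and may fail with a prescribed probability. Fix any such problem and any ambiguity set, and let $H$ be the number of bits a fully informed DM would need to name an $\varepsilon$-optimal decision. We show that $H-1$ comparisons are necessary, and that $O(\delta^{-2}(H+1)\log(2TN/\delta))$ comparisons find an $(\varepsilon+\delta)$-optimal decision. When nothing more is known about the DM, the dimensions disappear. Up to constants and constant-factor changes of $\varepsilon$, the number of comparisons then lies between the logarithm of the size of the smallest $\varepsilon$-Pareto set and $\varepsilon^{-4}$ times its cube. For portfolios of $M$ assets, the worst-case number is $\Theta(\varepsilon^{-2}\log M\log(TN))$, provided $\varepsilon$ is small and $M$ and $TN$ exceed a fixed power of this quantity. Deterministic questionnaires can need $\Omega(\min\{M,TN\})$ comparisons at constant accuracy.

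**Key words:** preference elicitation, preference robust optimization, quasi-concave choice functions, approximate Pareto sets

## 1 Introduction

An analyst who optimizes on behalf of a DM rarely knows the DM's objective. In PRO, which originates with Armbruster and Delage (2015), the analyst collects pairwise comparisons and optimizes against the worst choice function that agrees with them. Wu et al. (2022) show that this program is tractable for multi-attribute prospects under very weak axioms: monotonicity, quasi-concavity, and Lipschitz continuity.

Their result controls the analyst's computation but leaves open the DM's effort. The class of choice functions is non-parametric, and its members have $TN$ arguments. Even one vector of local trade-offs has $TN$ entries, so one might expect weak axioms to require very long questionnaires.

In this paper, we show that the length of the questionnaire is governed by a different quantity. Imagine a DM who can solve her own optimization problem and only has to tell the analyst a satisfactory answer. No questionnaire can be shorter than her message. For convex problems with bounded rewards, we prove that randomized pairwise comparisons match this benchmark up to a small extra regret $\delta$ and a factor $O(\delta^{-2}\log(2TN/\delta))$.

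### 1.1 Motivating examples

Both examples are applications in Wu et al. (2022). Rewards are scaled to $[0,1]$.

**Example 1.1** (Portfolio optimization). An investor divides her wealth among $M$ assets whose returns are known in each scenario. She need not maximize expected utility or share the analyst's beliefs. Under the three axioms above and at fixed accuracy, $O(\log M\log(TN))$ comparisons find a near-optimal portfolio with any fixed confidence.

**Example 1.2** (Capital allocation). An institution divides a budget among $N$ units separately in each scenario, so there are $TN$ decision variables. If its choice function is also law invariant, then $O(\log\log T)$ comparisons suffice for fixed $N$, accuracy, and confidence.

### 1.2 Contributions

All results concern convex problems with rewards in $[0,1]$ and monotone, quasi-concave, $1$-Lipschitz choice functions. The upper bounds use adaptive randomized questionnaires with hypothetical prospects.

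First, we compare elicitation with the benchmark above for every problem and every ambiguity set (Theorem 4.3). The ambiguity set may encode any prior information, including earlier answers. Under law invariance, the overhead can be bounded independently of $T$. In general, its factor $\log(TN)$ is necessary up to iterated logarithms (Proposition 4.5).

Second, we remove the dimensions for the full class of choice functions (Theorem 5.1). If $P(\varepsilon)$ is the size of the smallest $\varepsilon$-Pareto set, the number $K(\varepsilon)$ of comparisons needed for regret $\varepsilon\le1$ satisfies
$$\tfrac12\log P(2\varepsilon)-1\le K(\varepsilon)\le c\,\varepsilon^{-4}\log^3\big(2P(\varepsilon/3)\big).$$
The constant $c$ does not depend on the numbers of scenarios, attributes, or decision variables. These first two results count questions and make no claim about running time.

Third, we give a polynomial-time questionnaire for portfolios (Theorem 6.1). Its length is optimal in the worst case, with order $\varepsilon^{-2}\log M\log(TN)$, when $\varepsilon$ is small and $M$ and $TN$ exceed a fixed power of that quantity. Under an analogous size condition, which forces $N$ to be large, law invariance replaces $\log(TN)$ by $\min\{\log(TN),N\log(1/\varepsilon)\}$.

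Fourth, we show that finding a good decision can be exponentially easier than certifying it over the ambiguity set (Theorem 7.1). For some portfolio problems and DMs, the worst-case regret stays above a constant until $\Omega(\min\{M,TN\})$ comparisons have been made.

### 1.3 Literature review

#### 1.3.1 Elicitation in PRO models

Armbruster and Delage (2015), Delage and Li (2018), and Wu et al. (2022) build ambiguity sets from comparisons for expected utility, convex risk measures, and quasi-concave choice functions, respectively. Boutilier et al. (2006), Vayanos et al. (2020), Wei et al. (2026), and Zhang et al. (2026) design questions for more structured preference models. Interactive multi-criteria methods are older (Geoffrion et al., 1972; Korhonen et al., 1984). We know of no earlier result that determines the number of questions problem by problem for the full quasi-concave class.

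#### 1.3.2 Optimization with comparisons

General guarantees for comparison-based convex optimization grow at least linearly in the dimension $d$ (Jamieson et al., 2012; Scheinberg and Xiong, 2026; Richtárik and Mahran, 2026). Scheinberg and Xiong (2026) show that estimating one normal direction already takes $\Omega(d\log(1/\varepsilon))$ comparisons, and Chen et al. (2026) treat noisy answers. These works do not assume monotonicity. With it, a normal direction can be scaled to a probability vector, and we sample from that vector instead of estimating it.

#### 1.3.3 Sources of the techniques

Our outer loop uses exponential weights (Freund and Schapire, 1997) with sampled feedback, as in Grigoriadis and Khachiyan (1995). Our sampler is related to the cube averaging of Lee et al. (2018), and to sampling by binary search in submodular minimization (Chakrabarty et al., 2017). Communication lower bounds for elicitation appear in Nisan and Segal (2006). We use an additive version of the approximate Pareto sets of Papadimitriou and Yannakakis (2000). Proposition 5.2 borrows the idea of a short fingerprint from the container method (Balogh et al., 2015; Saxton and Thomason, 2015), which Braverman et al. (2021) bring to communication problems for halfspaces.

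### 1.4 Organization

Section 2 sets up the model, and Section 3 gives the sampler. Section 4 treats general ambiguity sets, Section 5 the Pareto set bounds, and Section 6 portfolios. Section 7 discusses certificates, response errors, and computation, and Section 8 concludes. Proofs are collected in the appendices.

## 2 Preference elicitation model

**Notation.** We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the probability simplex, $e_i$ for a unit vector, and $\mathbf 1$ for a vector of ones. Vector inequalities hold coordinate-wise. The symbol $\log$ has base two, and $c$ denotes positive absolute constants that may differ between occurrences.

There are $T$ equally likely scenarios and $N$ attributes. A prospect $X=(X_n(\omega))$ is a vector in $\mathbb R^d$, where $d=TN$. The probabilities matter only under law invariance.

### 2.1 Choice functions

We consider the following properties of $\phi:\mathbb R^d\to\mathbb R$.

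- **[Mon]** $X\le Y$ implies $\phi(X)\le\phi(Y)$.
- **[QCo]** $\phi(\lambda X+(1-\lambda)Y)\ge\min\{\phi(X),\phi(Y)\}$ for $\lambda\in[0,1]$.
- **[Lip]** $|\phi(X)-\phi(Y)|\le\|X-Y\|_\infty$.
- **[Law]** $\phi$ is invariant under permutations of the scenarios.

Let $\mathfrak R$ be the set of functions satisfying [Mon], [QCo], and [Lip], and let $\mathfrak R_L$ be its law invariant members. Other Lipschitz moduli are covered by rescaling $\phi$. An *ambiguity set* is any nonempty $\mathcal R\subset\mathfrak R$.

### 2.2 Questionnaires

**Assumption 2.1.** The feasible set $Z\subset\mathbb R^M$ is nonempty, compact, and convex. The reward map $G:Z\to[0,1]^d$ is continuous and has concave coordinates.

This assumption holds throughout. The analyst knows $Z$, $G$, and $\mathcal R$. Define the regret and the set of $\varepsilon$-optimal decisions by
$$\operatorname{reg}_\phi(z):=\max_{z'\in Z}\phi(G(z'))-\phi(G(z)),\qquad S_\phi(\varepsilon):=\{z\in Z:\operatorname{reg}_\phi(z)\le\varepsilon\}.$$

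**Definition 2.1** (Elicitation complexity). A *comparison* shows two prospects $X,Y\in\mathbb R^d$ and reveals whether $\phi(X)>\phi(Y)$. A *questionnaire* chooses comparisons adaptively, possibly at random, and returns a point of $Z$. Let $K_{\mathcal R}(\varepsilon)$ be the least $K$ such that some questionnaire with at most $K$ comparisons returns a point of $S_\phi(\varepsilon)$ with probability at least $2/3$, for every $\phi\in\mathcal R$.

An answer that also reports indifference can be simulated by two comparisons.

### 2.3 Description complexity

**Definition 2.2** (Description complexity). With $\pi$ ranging over probability measures on $Z$, let
$$H_{\mathcal R}(\varepsilon):=-\log\ \sup_\pi\ \inf_{\phi\in\mathcal R}\pi(S_\phi(\varepsilon)).$$

Suppose the analyst and the DM share a list of independent draws from a nearly optimal $\pi$. A DM who can solve her own problem can then name an $\varepsilon$-optimal entry with $H_{\mathcal R}(\varepsilon)+O(1)$ bits, with probability at least $2/3$. In particular, if a fixed menu contains an $\varepsilon$-optimal decision for every $\phi\in\mathcal R$, then $H_{\mathcal R}(\varepsilon)$ is at most the logarithm of its size.

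**Proposition 2.2.** $K_{\mathcal R}(\varepsilon)\ge H_{\mathcal R}(\varepsilon)-1$. *This remains true if arbitrary yes/no questions are allowed.*

## 3 Sampling the DM's trade-offs

Let $f:\mathbb R^m\to\mathbb R$ be monotone and quasi-concave. In our applications, $f(0)$ is the value of a current prospect and $f(y)$ is its value after an adjustment $y$. We follow a randomly placed staircase that raises one coordinate at a time, and record which coordinate first makes the adjustment attractive.

**Algorithm 1:** Staircase sampling with tolerance $\tau\in(0,1]$

1. Set $r=\tau/2$, $\eta=\tau^2/(8m)$, and $\bar k=m\lfloor2/\eta\rfloor$.
2. Draw $\xi$ uniformly from $[0,r]^m$ and, independently, $U$ uniformly from $[0,\eta]$.
3. Set $y^0=\xi-(r+U)\mathbf 1$. Obtain $y^1,\dots,y^{\bar k}$ by adding $\eta$ to coordinates $1,\dots,m,1,\dots,m,\dots$ in turn.
4. By binary search, find the least $k\in[\bar k]$ with $f(y^k)>f(0)$. Take $k=\bar k$ if there is none.
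5. Return the coordinate $I$ that was raised in step $k$.

**Theorem 3.1.** *Algorithm 1 uses at most $\lceil2\log(4m/\tau)\rceil$ comparisons. For all $x\in[-1,1]^m$ and $\gamma\ge0$,*
$$f(x-\gamma\mathbf 1)>f(0)\quad\Longrightarrow\quad\mathbb E[x_I]\ge\gamma-\tau.$$

The algorithm does not depend on $x$, so one random coordinate serves all improving adjustments at once. The function $f$ may be nonsmooth and may have plateaus.

### 3.1 Outline of proof of Theorem 3.1

We describe the convex set $\{f>f(0)\}$ by its height function $\rho$ in the direction $\mathbf 1$. This function is concave, and its gradients are probability vectors. One full cycle of the staircase raises $\rho$ by exactly $\eta$. The random shift $U$ therefore selects each coordinate with probability equal to its share of that increase. Averaging over $\xi$ makes these shares close to an average gradient of $\rho$ near the origin, and concavity gives the conclusion.

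## 4 Elicitation over a general ambiguity set

### 4.1 A reweighting algorithm

We maintain a probability measure $w$ on $Z$ and reward decisions that do well on the sampled coordinate. To shorten the search, we allow coordinates to move in blocks. For a partition $B_1,\dots,B_m$ of $[d]$ and $y\in\mathbb R^m$, let $By\in\mathbb R^d$ equal $y_j$ on $B_j$.

**Definition 4.1** (Summary). An *$(m,\beta)$-summary* of $w$ for $\mathcal R$ consists of an anchor $\bar z\in Z$, a partition of $[d]$ into at most $m$ blocks, and a measurable gain $g_j:Z\to[-1,1]$ for each block. With $g=(g_j)_j$, we require:

- **(S1)** $\int g_j\,dw\le\beta$ for every block $j$.
- **(S2)** $\phi(G(\bar z)+Bg(z))\ge\phi(G(z))$ for all $z\in Z$ and $\phi\in\mathcal R$.

**Algorithm 2:** Reweighting with prior $\pi$, accuracy $\delta$, and $n$ rounds

1. Set $w_1=\pi$.
2. For $t=1,\dots,n$:
   - Choose a summary of $w_t$, with anchor $\bar z_t$.
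   - Run Algorithm 1 on $f(y)=\phi(G(\bar z_t)+By)$ with $\tau=\delta/4$. Let $g^t$ be the gain of the returned block.
   - Set $dw_{t+1}\propto\exp(\delta g^t/2)\,dw_t$.
3. Return the most preferred anchor, using $n-1$ further comparisons.

**Proposition 4.1.** *Let $\varepsilon,\beta,h\ge0$, $\delta\in(0,1]$, and $\alpha\in(0,1)$. Suppose that $\phi\in\mathcal R$ satisfies $\pi(S_\phi(\varepsilon))\ge e^{-h}$, and that every round uses an $(m,\beta)$-summary. With $n=\lceil32\delta^{-2}(h+\ln(1/\alpha))\rceil$, Algorithm 2 has regret at most $\varepsilon+\beta+\delta$ with probability at least $1-\alpha$. It uses $O(n\log(2m/\delta))$ comparisons.*

### 4.2 Base and law invariant cases

**Proposition 4.2.** *Every $w$ has a $(d,0)$-summary for $\mathfrak R$. For each $\beta\in(0,1]$, it also has an $(N\lceil1/\beta\rceil^N,\beta)$-summary for $\mathfrak R_L$. In both cases the gains are affine if $G$ is affine.*

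**Theorem 4.3.** *For every ambiguity set $\mathcal R$ and all $\varepsilon,\delta\in(0,1]$,*
$$K_{\mathcal R}(\varepsilon)\ge H_{\mathcal R}(\varepsilon)-1,\qquad K_{\mathcal R}(\varepsilon+\delta)\le c\,\frac{H_{\mathcal R}(\varepsilon)+1}{\delta^2}\,\log\frac{2TN}{\delta}.$$
*If $\mathcal R\subset\mathfrak R_L$, the last factor may be replaced by $N\log(2/\delta)$.*

Comparing the entries of a menu one by one takes a number of questions linear in its size. Theorem 4.3 reduces this to a logarithm, whatever the entries are. The next result is one application.

**Corollary 4.4.** *For every decision problem and $\varepsilon\in(0,1]$,*
$$K_{\mathfrak R_L}(\varepsilon)\le c\,\varepsilon^{-2}N\log(2/\varepsilon)\,\lceil4/\varepsilon\rceil^N\log(2+4\varepsilon^{-1}\ln T).$$

For a general ambiguity set, the dependence on $d$ in Theorem 4.3 is nearly optimal.

**Proposition 4.5.** *For all large $M$, there are a decision problem with $d=2^M$ and an ambiguity set $\mathcal R$ with $H_{\mathcal R}(0)\le\log\log d$ and $K_{\mathcal R}(1/10)\ge c\log d/\log\log d$.*

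## 5 Pareto set characterization

We now show that the dependence on $d$ can be removed when the ambiguity set is rich enough.

**Definition 5.1** (Approximate Pareto set). A decision $z'$ *$\varepsilon$-dominates* $z$ if $G(z')\ge G(z)-\varepsilon\mathbf 1$. An *$\varepsilon$-Pareto set* is a subset of $Z$ that contains such a $z'$ for every $z\in Z$. Its least possible size is $P(\varepsilon)$.

By compactness, $P(\varepsilon)$ is finite for $\varepsilon>0$. For $z\in Z$, define
$$\phi_z(X):=\min_{i\in[d]}\,(X_i-G_i(z)).\tag{1}$$
Each $\phi_z$ belongs to $\mathfrak R$ and is the negative of a convex monetary risk measure. Since $\phi_z(G(z))=0$, every decision in $S_{\phi_z}(\varepsilon)$ $\varepsilon$-dominates $z$.

**Theorem 5.1.** *Let $\mathcal R\subset\mathfrak R$ contain all the functions (1), for instance $\mathcal R=\mathfrak R$. For $\varepsilon\in(0,1]$, put $L=\log(2P(\varepsilon/3))$. Then*
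$$\frac12\log P(2\varepsilon)-1\ \le\ K_{\mathcal R}(\varepsilon)\ \le\ c\,\min\left\{\frac{L}{\varepsilon^2}\log\frac{2TN}{\varepsilon},\ \frac{L^3}{\varepsilon^4}\right\}.$$

The dimension-free upper bound rests on the following structural result.

**Proposition 5.2.** *Let $\varepsilon,\delta\in(0,1]$, and let $w$ be supported on an $\varepsilon$-Pareto set of size $P$. Then $w$ has an $(m,\varepsilon+\delta)$-summary for $\mathfrak R$ with $\ln m\le36\,\delta^{-2}\ln^2(P+1)$.*

### 5.1 Outline of proof of Proposition 5.2

The coordinates can show exponentially many patterns on $P$ decisions, so merging similar coordinates is not enough. Instead, we draw about $\delta^{-2}\ln P$ decisions from $w$. Their average is feasible, so one fixed member of the Pareto set $\varepsilon$-dominates it with probability at least $1/P$. We take this member as the anchor.

As the draws are revealed, the conditional probability of domination is a martingale. We show that every coordinate is bounded above by a rescaled one-step change of this martingale after some short sequence of draws. Coordinates with the same sequence form a block, and the martingale property gives (S1).

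## 6 Portfolio optimization

A *portfolio problem* has $Z=\Delta_M$ and $G(z)=\sum_{j=1}^Mz_jR_j$, with asset returns $R_j\in[0,1]^d$. Here it is enough to keep one weight per asset. Define
$$\kappa:=\begin{cases}\ln(TN)&\text{if }\mathcal R=\mathfrak R,\\ \min\{\ln(TN),\,N\ln(1/\varepsilon)\}&\text{if }\mathcal R=\mathfrak R_L,\end{cases}\qquad\Lambda:=\frac{\kappa\ln M}{\varepsilon^2}.$$

**Theorem 6.1.** *Let $\mathcal R\in\{\mathfrak R,\mathfrak R_L\}$, $M,d\ge2$, and $\varepsilon\in(0,1/2]$.*

*(i) Every portfolio problem satisfies $K_{\mathcal R}(\varepsilon)\le c\,\varepsilon^{-2}(\kappa+\ln(1/\varepsilon))\ln M$. The questionnaire uses a number of arithmetic operations polynomial in $M$, $d$, and $1/\varepsilon$.*

*(ii) If $\varepsilon\le10^{-7}$ and $\min\{\ln M,\kappa\}\ge48\ln\Lambda$, then some portfolio problem with these $M,T,N$ satisfies $K_{\mathcal R}(\varepsilon)\ge c\Lambda$.*

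*Under the conditions of (ii), the worst-case elicitation complexity is therefore $\Theta(\Lambda)$.*

We have not optimized the constants. In the law invariant case, the conditions of (ii) force $N\ge96$.

From experiments with randomly chosen pairs, Wu et al. (2022) suggest that law invariance helps across scenarios but not across attributes. Theorem 6.1 gives a worst-case counterpart for adaptive questionnaires. In its range, law invariance caps the cost of scenarios at a level linear in $N$. It saves at most a constant factor once $N\ln(1/\varepsilon)\ge\ln(TN)$.

## 7 Discussion

### 7.1 Worst-case certificates

Our guarantees hold for each fixed DM, with probability taken over the questionnaire. A robust analyst may want a guarantee that holds simultaneously for all choice functions consistent with the answers. This can cost exponentially more.

**Theorem 7.1.** *If $n=\min\{M,TN\}$ is sufficiently large, there are a portfolio problem and $\phi_0\in\mathfrak R$ with the following property. For any list of at most $n/500$ comparisons and any portfolio $z$, some linear $\phi\in\mathfrak R$ agrees with $\phi_0$ on every listed prospect and has $\operatorname{reg}_\phi(z)\ge1/16$.*

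In particular, a deterministic questionnaire needs more than $n/500$ comparisons to guarantee regret below $1/16$ over $\mathfrak R$. When $M=TN=n$, Theorem 6.1 uses $O(\log^2n)$.

### 7.2 Preference inconsistency

**Proposition 7.2.** *Suppose every answer is reversed independently with a fixed known probability $p<1/2$. The upper bounds on the number of comparisons in Theorems 4.3, 5.1, and 6.1 remain valid, with constants depending on $p$.*

The prospects we show lie in $[-1,3]^d$, and the DM may be nearly indifferent between two of them. Our results do not cover models in which answers become coin flips near indifference.

### 7.3 Computation for general convex problems

The priors in Theorems 4.3 and 5.1 may be hard to compute. Under a regularity condition, projected supergradient steps can replace them.

**Proposition 7.3.** *Suppose $Z$ has Euclidean diameter at most $D_Z$, and each $G_i$ has a supergradient of norm at most $L_G$ at every point of $Z$. For $\varepsilon\in(0,1]$,*
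$$K_{\mathfrak R}(\varepsilon)\le c\,(1+L_GD_Z)^2\varepsilon^{-2}\log(2TN/\varepsilon).$$
*Each round needs one evaluation of $G$, one supergradient, and one projection onto $Z$.*

## 8 Conclusions

For convex problems with bounded rewards and monotone, quasi-concave, Lipschitz choice functions, randomized comparisons come close to the length of a direct description of a good decision. The overhead is logarithmic in the dimension and polynomial in the inverse of the extra regret. For the full class, the size of an approximate Pareto set gives dimension-free upper and lower bounds, at accuracies that differ by a constant factor.

We do not know whether the cube in Theorem 5.1 can be replaced by a first power. The questionnaires have not been tested numerically or with human respondents.

## A Proofs for Sections 2 and 3 (model and sampling)

### A.1 Proof of Proposition 2.2

Take a successful questionnaire of length $K$, answer its questions by fair coin flips, and let $\pi$ be the law of its output. Fix $\phi\in\mathcal R$ and the questionnaire's random seed. The flips match the answers of $\phi$ with probability at least $2^{-K}$. Averaging over the seed gives $\pi(S_\phi(\varepsilon))\ge\frac23\,2^{-K}$, so $H_{\mathcal R}(\varepsilon)\le K+1$. ∎

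### A.2 Proof of Theorem 3.1 (staircase sampling)

The sequence $f(y^k)$ is non-decreasing and $\bar k\le16m^2/\tau^2$, which gives the number of comparisons.

Let $A=\{y:f(y)>f(0)\}$. This set is convex and upward closed, and it contains no $y\le0$. Suppose $x-\gamma\mathbf 1\in A$ for some $x\in[-1,1]^m$ and $\gamma\ge0$. Then $\mathbf 1\in A$. Since $y^0\le0$ and $y^{\bar k}\ge(2-r-2\eta)\mathbf 1\ge\mathbf 1$, the staircase starts outside $A$ and ends inside it.

*The height function.* Define $\rho(y)=\sup\{t:y-t\mathbf 1\in A\}$. It is finite, concave, and monotone, and $\rho(y+t\mathbf 1)=\rho(y)+t$. Hence $\rho$ is Lipschitz and $\nabla\rho\in\Delta_m$ almost everywhere. Moreover, $\rho(y)>0$ implies $y\in A$, which implies $\rho(y)\ge0$. In particular, $\rho(0)\le0$ and $\rho(x)\ge\gamma$.

*The law of $I$.* Put $v_i=\eta(e_1+\dots+e_i)$ and $b_i=\rho(\xi+v_i)-r$ for $0\le i\le m$. Then
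$$b_0\le\dots\le b_m=b_0+\eta,\qquad\rho(y^{lm+i})=b_i-(U-l\eta).$$
Given $\xi$, almost surely exactly one point of $U+\eta\mathbb Z$ lies in $(b_0,b_m)$, and this point is uniformly distributed. Outside a null event, $I=i$ exactly when it lies in $(b_{i-1},b_i)$. By Fubini's theorem,
$$\mathbb P(I=i)=\frac{\mathbb E[b_i-b_{i-1}]}\eta=\frac1\eta\int_0^\eta\mathbb E\big[\partial_i\rho(\xi+v_{i-1}+ue_i)\big]\,du.$$

Each point $\xi+v_{i-1}+ue_i$ is uniform on a cube of side $r$ that contains $C=[\eta,r]^m$. Let $s\in\Delta_m$ be the average of $\nabla\rho$ over $C$, and put $\theta=(1-\eta/r)^m\ge1-\tau/4$. Since $\partial_i\rho\ge0$, we obtain $\mathbb P(I=i)\ge\theta s_i$ for all $i$. Thus the law of $I$ is $\theta s+(1-\theta)s'$ for some $s'\in\Delta_m$.

*Conclusion.* For almost every $y\in C$, concavity and $0\le y\le r\mathbf 1$ give
$$\gamma\le\rho(x)\le\rho(y)+\langle\nabla\rho(y),x-y\rangle\le r+\langle\nabla\rho(y),x\rangle.$$
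Hence $\langle s,x\rangle\ge\gamma-r$, and $\mathbb E[x_I]\ge\langle s,x\rangle-2(1-\theta)\ge\gamma-\tau$. ∎

## B Proofs for Section 4 (general ambiguity sets)

**Lemma B.1.** *Fix $\phi\in\mathcal R$, $\varepsilon,\beta\ge0$, and $\delta\in(0,1]$. In each of $n$ rounds, choose from the past an anchor, blocks, and gains satisfying (S2), and sample $g^t$ as in Algorithm 2. Suppose a fixed probability measure $\nu$ on $S_\phi(\varepsilon)$ satisfies, on every run,*
$$\sum_{t=1}^n\int g^t\,d\nu\le n(\beta+\delta/2).\tag{2}$$
*Then, with probability at least $1-e^{-n\delta^2/32}$, some anchor has regret at most $\varepsilon+\beta+\delta$.*

*Proof.* Put $\gamma=\beta+\delta$ and $a_t=\int g^t\,d\nu\in[-1,1]$. Suppose $\operatorname{reg}_\phi(\bar z_t)>\varepsilon+\gamma$. For each $z\in S_\phi(\varepsilon)$, [Lip] and (S2) give
$$f(g(z)-\gamma\mathbf 1)\ge\phi(G(z))-\gamma>\phi(G(\bar z_t))=f(0).$$
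Applying Theorem 3.1 and integrating over $\nu$ yields $\mathbb E[a_t\mid\text{past}]\ge\beta+3\delta/4$.

If this happens in every round, then (2) implies $\sum_t(\mathbb E[a_t\mid\text{past}]-a_t)\ge n\delta/4$. The summands are martingale differences with conditional range of length at most two. By the Azuma–Hoeffding inequality, this event has probability at most $e^{-n\delta^2/32}$. ∎

### B.1 Proof of Proposition 4.1 (reweighting)

Let $\lambda=\delta/2$ and $W_t=\int\exp(\lambda\sum_{u\le t}g^u)\,d\pi$. Hoeffding's lemma and (S1) give
$$\ln\frac{W_t}{W_{t-1}}=\ln\int e^{\lambda g^t}dw_t\le\lambda\beta+\frac{\lambda^2}2.$$
Let $\nu$ be $\pi$ conditioned on $S_\phi(\varepsilon)$. Jensen's inequality gives
$$\ln W_n\ge-h+\lambda\sum_{t=1}^n\int g^t\,d\nu.\tag{3}$$
Therefore $\sum_t\int g^t\,d\nu\le n\beta+n\delta/4+2h/\delta$, which implies (2) by the choice of $n$. Lemma B.1 gives the regret bound, and Theorem 3.1 gives the number of comparisons. ∎

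### B.2 Proof of Proposition 4.2 (summaries)

Let $\bar z=\int z\,dw$ and $Y=G(\bar z)$. By concavity, $\int G\,dw\le Y$. For $\mathfrak R$, take singleton blocks and $g_i(z)=G_i(z)-Y_i$.

For $\mathfrak R_L$, divide $[0,1]^N$ into $\lceil1/\beta\rceil^N$ boxes of side at most $\beta$. Group the scenarios by the box containing $Y(\omega)$. A block consists of one attribute over one nonempty group. Define
$$g_j(z)=\frac1{|B_j|}\sum_{i\in B_j}G_i(z)-\min_{i\in B_j}Y_i.$$
Since $Y$ varies by at most $\beta$ on each block, (S1) holds.

The prospect $Y+Bg(z)$ dominates the block average of $G(z)$. That average is the mean of the images of $G(z)$ under all permutations that preserve the groups. Thus [Mon], [QCo], and [Law] give (S2). ∎

### B.3 Proof of Theorem 4.3

The lower bound is Proposition 2.2. For the upper bound, choose $\pi$ with $\pi(S_\phi(\varepsilon))\ge2^{-H_{\mathcal R}(\varepsilon)-1}$ for all $\phi\in\mathcal R$. Apply Proposition 4.1 with $\alpha=1/3$ and the $(d,0)$-summaries. Under law invariance, use the second family of summaries with $\beta=\delta/2$, and run Algorithm 2 with accuracy $\delta/2$. ∎

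### B.4 Proof of Corollary 4.4

Divide $[0,1]^N$ into $J=\lceil4/\varepsilon\rceil^N$ boxes of side at most $\varepsilon/4$. For $X\in[0,1]^d$, let $n_j$ count the scenarios with $X(\omega)$ in box $j$. The *type* of $X$ records, for each $j$, either that $n_j=0$ or the value $\lfloor4\varepsilon^{-1}\ln n_j\rfloor$. There are at most $(2+4\varepsilon^{-1}\ln T)^J$ types.

Suppose $X$ and $X'$ have the same type. Form the $T\times T$ matrix whose $(\omega',\omega)$ entry is $1/\max\{n_j,n_j'\}$ if $X'(\omega')$ and $X(\omega)$ both lie in box $j$, and zero if they lie in different boxes. Its row and column sums are at most one, and its row sums are at least $e^{-\varepsilon/4}\ge1-\varepsilon/4$.

Increase its entries to obtain a doubly stochastic matrix $Q$. Then $QX\le X'+(\varepsilon/2)\mathbf 1$. Birkhoff's theorem and our four properties give
$$\phi(X)\le\phi(QX)\le\phi(X')+\varepsilon/2\qquad\text{for all }\phi\in\mathfrak R_L.$$
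A menu with one decision for each realized type therefore shows that $H_{\mathfrak R_L}(\varepsilon/2)\le J\log(2+4\varepsilon^{-1}\ln T)$. Apply Theorem 4.3 with both accuracies equal to $\varepsilon/2$. ∎

### B.5 Proof of Proposition 4.5

We use two facts about two-party communication with shared randomness:

- Deciding whether two subsets of $[M]$ intersect, with any fixed error below $1/2$, takes $\Omega(M)$ bits (Kalyanasundaram and Schnitger, 1992).
- Two integers of $M+1$ bits can be compared with error $1/(100M)$ using $O(\log M)$ bits (Nisan, 1993).

Index the coordinates by $a\in\{0,1\}^M$. Let $Z=\Delta_M$ and $G_a(z)=\langle a,z\rangle$, and let $\mathcal R$ consist of the functions $\phi_{a,b}(X)=(X_a+X_b)/2$. Each has an optimal vertex, so $H_{\mathcal R}(0)\le\log M$.

Suppose $K=K_{\mathcal R}(1/10)<M$, since otherwise there is nothing to prove. Two players holding $a$ and $b$ simulate the questionnaire. A comparison asks whether $X_a-Y_a>Y_b-X_b$. Both numbers belong to a common list of $2^{M+1}$ reals, so the players can compare their ranks with $O(\log M)$ bits.

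Given the output $z$, they declare an intersection if $\langle a,z\rangle$ and $\langle b,z\rangle$ are both at least $4/5$. This is impossible for disjoint sets. For intersecting sets the optimal value is one, so it holds whenever the regret is at most $1/10$. The error is at most $1/3+1/100$. Hence $K\log M=\Omega(M)$. ∎

## C Proofs for Section 5 (Pareto set characterization)

### C.1 Proof of Proposition 5.2

Let $\mathcal P$ be the Pareto set and $V\subset\mathcal P$ the support of $w$. Put $k=\lfloor36\delta^{-2}\ln P\rfloor+1$ and $\lambda=\delta/18$.

*The anchor.* Draw $\zeta_1,\dots,\zeta_k$ independently from $w$. Their mean lies in $Z$ and is $\varepsilon$-dominated by a member of $\mathcal P$. By concavity and the pigeonhole principle, there is $\bar z\in\mathcal P$ for which the event
$$E=\Big\{\frac1k\sum_{l=1}^kG(\zeta_l)\le G(\bar z)+\varepsilon\mathbf 1\Big\}$$
has probability at least $1/P$.

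For a word $u$ over $V$ of length at most $k$, let $F(u)$ be the probability of $E$ given that the draws begin with $u$. Then $F(\emptyset)\ge1/P$. For words of length less than $k$,
$$\sum_{z\in V}w(z)F(uz)=F(u).\tag{4}$$

*The fingerprints.* Put $b_i(z)=G_i(z)-G_i(\bar z)-\varepsilon-\delta\in[-3,1]$. We claim that each coordinate $i$ has a word $u$ of length less than $k$ with $F(u)>0$ and
$$\frac{F(uz)}{F(u)}\le1-\lambda b_i(z)\qquad\text{for all }z\in V.\tag{5}$$

Suppose not. Starting from the empty word, repeatedly append a letter that violates (5). Since $1-\lambda b_i>0$, the value of $F$ stays positive, and we reach a word $z_1\cdots z_k$. A word of length $k$ determines whether $E$ occurs. Thus $F(z_1\cdots z_k)=1$, and the definition of $E$ gives $\sum_lb_i(z_l)\le-k\delta$.

Using $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$, we obtain
$$\ln P\ge\ln\frac{F(z_1\cdots z_k)}{F(\emptyset)}>\sum_{l=1}^k\ln\big(1-\lambda b_i(z_l)\big)\ge k\lambda\delta-9k\lambda^2=\frac{k\delta^2}{36}>\ln P.$$
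This contradiction proves the claim.

*The blocks.* Choose one such word for each coordinate, and put coordinates with the same word in one block. There are at most $(P+1)^{k-1}$ words, which gives the bound on $m$. Define
$$g_j(z)=\max_{i\in B_j}\big(G_i(z)-G_i(\bar z)\big).$$
Then $G(\bar z)+Bg(z)\ge G(z)$, so (S2) holds. If block $j$ has word $u$, then (5) gives
$$g_j(z)\le\varepsilon+\delta+\frac1\lambda\Big(1-\frac{F(uz)}{F(u)}\Big)\qquad\text{for all }z\in V.$$
By (4), the right side has $w$-mean $\varepsilon+\delta$. This proves (S1). ∎

### C.2 Proof of Theorem 5.1

*Upper bounds.* Let $\pi$ be uniform on a smallest $(\varepsilon/3)$-Pareto set. By [Mon] and [Lip], this set meets $S_\phi(\varepsilon/3)$ for every $\phi\in\mathfrak R$. Hence $H_{\mathcal R}(\varepsilon/3)\le\log P(\varepsilon/3)$, and Theorem 4.3 gives the first bound.

Every measure $w_t$ in Algorithm 2 is supported on the same Pareto set. Proposition 5.2, with parameters $\varepsilon/3$ and $\varepsilon/6$, provides summaries with $\beta=\varepsilon/2$ and $\ln m=O(\varepsilon^{-2}L^2)$. Apply Proposition 4.1 with accuracy $\varepsilon/6$ and $\alpha=1/3$. The regret is at most $\varepsilon/3+\varepsilon/2+\varepsilon/6=\varepsilon$. There are $O(\varepsilon^{-2}L)$ rounds, each with $O(\varepsilon^{-2}L^2)$ comparisons.

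*Lower bound.* Put $p=2^{-K_{\mathcal R}(\varepsilon)-1}$. Appendix A.1, applied to the functions (1), gives a measure $\pi$ such that every $z\in Z$ is $\varepsilon$-dominated by a set of decisions of measure at least $p$.

Draw $n=\lfloor p^{-1}\ln(1/p)\rfloor+1$ independent points from $\pi$. Let $Z_0$ be the set of decisions that none of them $\varepsilon$-dominates. Then $\mathbb E[\pi(Z_0)]\le(1-p)^n<p$, so we can fix a sample with $\pi(Z_0)<p$.

Every $z\in Z$ is now $\varepsilon$-dominated by a decision outside $Z_0$, and that decision is $\varepsilon$-dominated by a sample point. Thus $P(2\varepsilon)\le n\le p^{-2}$, which is the claimed bound. ∎

## D Proofs for Section 6 (portfolio optimization)

### D.1 Proof of Theorem 6.1(i)

Let $\pi$ be uniform on the vertices of $\Delta_M$, and let $\nu$ be the point mass at an optimal portfolio $z^*$. The gains in Proposition 4.2 are affine, so $\sum_tg^t(z^*)\le\max_j\sum_tg^t(e_j)$. Hence (3) holds with $h=\ln M$.

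The rest of Appendix B.1 applies unchanged, with $\nu$ supported on $S_\phi(0)$. Take $\delta=\varepsilon/2$ and $\beta\le\varepsilon/2$. In the law invariant case, use whichever summary has the smaller bound on $m$. Each round updates $M$ weights, evaluates one portfolio, groups the scenarios if needed, and runs one binary search. ∎

### D.2 A packing lemma

We use two standard facts.

**(F1)** An alphabet of size $q$ has at least $(q/4)^{k/2}$ words of length $k$ at pairwise Hamming distance at least $k/2$. Indeed, each greedy choice excludes at most $2^kq^{k/2}$ words.

**(F2)** For even $n$ and integer $0\le t\le n/8$, we have $\mathbb P(\mathrm{Bin}(n,\frac12)\ge n/2+t)\ge e^{-16t^2/n}/15$ (Matoušek and Vondrák, 2008, Proposition 7.3.2).

The next lemma is a version of the known sharpness of Maurey's entropy bound for convex hulls (cf. Carl and Pajor, 1988).

**Lemma D.1.** *Let $0<a\le10^{-3}$, and let $M,D\ge2$ be integers with $\min\{M,D\}\ge(a^{-2}\ln M\ln D)^2$. There are $R\in\{0,1\}^{D\times M}$ and $\mathcal S\subset\Delta_M$ with $\ln|\mathcal S|\ge c\,a^{-2}\ln M\ln D$ such that:*

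*(a) for $z\in\mathcal S$, all entries of $Rz$ lie within $24a$ of $1/2$;*

*(b) no $z'\in\Delta_M$ satisfies $Rz'\ge Rz-a\mathbf 1$ for two distinct $z\in\mathcal S$.*

*Proof.* Let $k=\lfloor\ln D/(288a^2)\rfloor$. Then $k\ge\ln D/(576a^2)$, $ak\ge1$, and $k\le\sqrt M$. The hypotheses also give $M,D\ge10^{10}$.

Form $k$ disjoint groups of $q=\lfloor M/k\rfloor$ assets. A word in $[q]^k$ selects one asset from each group, and we give each selected asset weight $1/k$. By (F1), we obtain at least $(q/4)^{k/2}\ge M^{k/8}$ portfolios. The supports of any two have a symmetric difference of even size $n\in[k,2k]$.

Let $R$ have $\lfloor D/2\rfloor$ independent uniform rows together with their complements. Repeat one row if $D$ is odd.

On a random row, the difference between two of our portfolios is distributed as $(\mathrm{Bin}(n,\frac12)-n/2)/k$. Apply (F2) with $t=\lfloor2ak\rfloor+1\le3ak$. The difference exceeds $2a$ with probability at least $e^{-144a^2k}/15\ge D^{-1/2}/15$. Since $2k\ln M\le\sqrt D/144$, the probability that some pair has $\|Rz-R\tilde z\|_\infty\le2a$ is at most
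$$M^{2k}e^{-\sqrt D/45}<\tfrac12.$$

By Hoeffding's inequality, a fixed portfolio violates (a) with probability at most $De^{-1152a^2k}\le1/D$. So more than half of them violate it with probability at most $2/D$. Fix $R$ avoiding both bad events, and let $\mathcal S$ consist of the portfolios satisfying (a).

Because the rows come with their complements, $Rz'\ge Rz-a\mathbf 1$ implies $\|Rz'-Rz\|_\infty\le a$. The triangle inequality gives (b). ∎

### D.3 Proof of Theorem 6.1(ii)

The hypotheses imply $\kappa,\ln M\ge48$, and hence $\Lambda\ge\varepsilon^{-2}$. Put $a=2\varepsilon$ and $D=\lceil e^{\kappa/24}\rceil$. Then $\kappa/24\le\ln D\le\kappa$ and $\min\{M,D\}\ge\Lambda^2$. Lemma D.1 gives $R$ and $\mathcal S$ with $\ln|\mathcal S|\ge c\Lambda$.

It suffices to construct a portfolio problem and, for each $z\in\mathcal S$, a function $\psi_z\in\mathcal R$ such that
$$\operatorname{reg}_{\psi_z}(z')\le\varepsilon\quad\Longrightarrow\quad Rz'\ge Rz-a\mathbf 1.\tag{6}$$
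By (b), the sets $S_{\psi_z}(\varepsilon)$ are then disjoint. Thus $H_{\mathcal R}(\varepsilon)\ge\log|\mathcal S|$, and Proposition 2.2 completes the proof.

*Base case.* Since $D\le d$, we can use the rows of $R$ as coordinates, repeating rows as needed. The functions (1) satisfy (6).

*Law invariant case with $N\ge T$.* Here $N\ge e^{\kappa/2}$, so $N\ge D$. Use the rows of $R$ as attributes, with repetitions, and make the returns the same in every scenario. The functions (1) are then law invariant and satisfy (6).

*Law invariant case with $N<T$.* Here $T\ge D$. We use some attributes to label the scenarios. Since $N\ln(1/\varepsilon)\ge\kappa\ge96\ln(1/\varepsilon)$, we have $N\ge96$ and $\ell:=\lfloor(N-1)/2\rfloor\ge N/3$.

Let $J=\lfloor(96a)^{-1/2}\rfloor$. Applying (F1) to the alphabet $\{0,1/J,\dots,1\}$ gives at least
$$\Big(\frac{J+1}4\Big)^{\ell/2}\ge(3072\,\varepsilon)^{-\ell/4}\ge\varepsilon^{-\ell/8}\ge e^{\kappa/24}$$
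words of length $\ell$. Keep $D$ of them as labels for the rows of $R$. Distinct labels $b,b'$ satisfy $\|b-b'\|_2^2/\ell\ge1/(2J^2)\ge48a$.

Assign a label to each scenario, using every label. In a scenario with label $b$, asset $j$ has attribute $N$ equal to $R_{bj}$. For $l\in[\ell]$, its attributes $2l-1$ and $2l$ equal $b_l^2$ and $(1-b_l)^2$. Any remaining attribute is zero. Define
$$\psi_z(X)=\frac12\min_{\omega,\,b}\Big\{X_N(\omega)-(Rz)_b+\frac1\ell\sum_{l=1}^\ell\big[(1-b_l)X_{2l-1}(\omega)+b_lX_{2l}(\omega)-b_l(1-b_l)\big]\Big\}.$$
This is a minimum of affine functions whose coefficients are non-negative and sum to one. It is symmetric in the scenarios, so $\psi_z\in\mathfrak R_L$.

The identity $(1-b)t^2+b(1-t)^2-b(1-b)=(t-b)^2$ gives
$$\psi_z(G(z'))=\frac12\min_{b',\,b}\Big\{(Rz')_{b'}-(Rz)_b+\frac{\|b'-b\|_2^2}\ell\Big\}.$$
By (a) and the separation of the labels, $\psi_z(G(z))=0$. So a portfolio $z'$ with regret at most $\varepsilon$ has $\psi_z(G(z'))\ge-\varepsilon$. The terms with $b'=b$ now give (6). ∎

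## E Additional material for Section 7 (discussion)

### E.1 Proof of Theorem 7.1 (worst-case certificates)

By duplicating assets and ignoring coordinates, we may assume $M=d=n$. Put $r=\lfloor n/200\rfloor$.

We use the counting argument of Alon et al. (1985). By Warren (1968), $q$ polynomials of degree at most two in $v\le q$ real variables have at most $(8eq/v)^v$ sign patterns without zeros. An $n\times n$ matrix of rank at most $r$ is a product of two factors with $2nr$ entries in total. Such matrices therefore have at most $(4en/r)^{2nr}\le e^{0.08n^2}$ sign patterns without zeros.

A uniform $\sigma\in\{-1,1\}^{n\times n}$ agrees with a fixed pattern in at least $3n^2/4$ entries with probability at most $e^{-n^2/8}$. Some column sum exceeds $n/16$ in absolute value with probability at most $2ne^{-n/512}$. For large $n$, we can fix $\sigma$ for which none of these events occurs.

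For every subspace $V\subset\mathbb R^n$ of dimension at most $r$, some column $\sigma_j$ has $\ell_1$-distance at least $n/4$ from $V$. Otherwise, a matrix of rank at most $r$ would be at entrywise $\ell_1$-distance less than $n^2/4$ from $\sigma$. After a small perturbation of its factors it has no zero entries, and its signs agree with $\sigma$ in more than $3n^2/4$ places.

Let $R_j=(\mathbf 1+\sigma_j)/2$ and $\phi_0(X)=\langle\mathbf 1,X\rangle/n$. Given the comparisons and $z$, let $V$ be spanned by $\mathbf 1$, $\sigma z$, and the listed prospects. Its dimension is at most $n/250+2\le r$. By norm duality, there are a column $\sigma_j$ and a vector $h\perp V$ with $\|h\|_\infty\le1$ and $\langle h,\sigma_j\rangle\ge n/4$.

The function $\phi(X)=\langle\mathbf 1+h,X\rangle/n$ has non-negative coefficients that sum to one, so it lies in $\mathfrak R$. It agrees with $\phi_0$ on $V$, and
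$$\phi(R_j)-\phi(G(z))=\frac{\langle\mathbf 1,\sigma_j-\sigma z\rangle+\langle h,\sigma_j\rangle}{2n}\ge\frac12\Big(\frac14-\frac18\Big)=\frac1{16}.\qquad∎$$

### E.2 Proof of Proposition 7.2 (response errors)

In this error model, Feige et al. (1994) search an ordered list of length $k$ with $O_p(\log(k/\alpha))$ comparisons. They find the maximum of $n$ items with $O_p(n\log(1/\alpha))$ comparisons. Each procedure fails with probability at most $\alpha<1/2$.

Run Algorithm 1 with tolerance $\tau/2$, using their search with failure probability $\tau/4$. This changes $\mathbb E[x_I]$ by at most $\tau/2$, so the implication in Theorem 3.1 still holds. Use their maximum procedure in the last step of Algorithm 2, breaking ties by index. Allow failure probability $1/6$ there and $1/6$ in Lemma B.1. ∎

### E.3 Proof of Proposition 7.3 (projected supergradient steps)

Use singleton blocks with gains $G_i(z)-G_i(\bar z_t)$, which satisfy (S2). After sampling $I_t$, take a projected supergradient step for $G_{I_t}$ with step size $D_Z/(L_G\sqrt n)$. The standard bound for online gradient ascent (Zinkevich, 2003) gives, on every run and for every $z\in Z$,
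$$\sum_{t=1}^n\big(G_{I_t}(z)-G_{I_t}(\bar z_t)\big)\le L_GD_Z\sqrt n.$$
Take $n=\lceil36(1+L_GD_Z)^2\varepsilon^{-2}\rceil$, and let $\nu$ be a point mass in $S_\phi(0)$. Then (2) holds with $\beta=0$ and $\delta=\varepsilon$. By Lemma B.1, the most preferred anchor has regret at most $\varepsilon$ with probability at least $1-e^{-9/8}>2/3$. ∎
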